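# The self-adaptive Halpern subgradient extragradient method beyond the Lipschitz-type condition: divergence and a sharp repair

Claude

*Autonomous unpublished manuscript*

**Abstract**

The Halpern subgradient extragradient method of Yang and Liu solves equilibrium problems without using the Lipschitz-type constants of the bifunction. We ask whether these constants need to exist. For every modulus of continuity weaker than Lipschitz, and all admissible parameters with nonincreasing anchoring weights $\alpha_n$, we construct a strongly monotone variational inequality in the plane on which the method diverges. We then add a summable sequence $p_n$ to the step size and determine which sequences restore convergence under a condition of uniform continuity type. For regular weights, such as $\alpha_n=c/(n+2)$, the critical order of $p_n$ is $\alpha_n^2$ for monotone problems in Hilbert space and $\alpha_n^{3/2}$ for continuous pseudomonotone problems in finite dimension.

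**Keywords** Equilibrium problems · Pseudomonotone bifunction · Subgradient extragradient method · Halpern iteration · Modulus of continuity

## 1 Introduction

Let $C$ be a nonempty closed convex subset of a real Hilbert space $H$, and let $f:H\times H\to\mathbb R$. The equilibrium problem asks for $x^*\in C$ with

$$f(x^*,y)\ge0,\quad\forall y\in C.\tag{1}$$

We write $EP(f)$ for its solution set. The model covers optimization problems, Nash equilibria and, for $f(x,y)=\langle Ax,y-x\rangle$, variational inequalities [1].

The extragradient method [2] was extended to (1) in [3] under Mastroeni's Lipschitz-type condition [4]. Combining its half-space version [5] with Halpern's anchoring [6] gives strong convergence [7,8]. Yang and Liu [9] equipped this scheme with a nonincreasing step size computed from the iterates. The Lipschitz-type constants enter their proof, but not their algorithm. It is therefore natural to ask whether the algorithm still converges when no such constants exist, for instance for a Hölder continuous operator.

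Linesearch methods need no Lipschitz condition [3,10]. The recent linesearch-free rules in [11–13] assume at least local Lipschitz continuity. The adaptive method in [14] covers bounded monotone operators, but has no anchor. A restarted method with a moving anchor is studied without local Lipschitz continuity in [15]. Iterative regularization [16] prescribes in advance that the regularizing term be small compared with the step. In [9], however, the anchoring weights are prescribed and the steps are not. We know of no study of this interaction when the steps can tend to zero.

We study it for the rule of [9] with a summable increment $p_n\ge0$ added, so that $p_n\equiv0$ is the original method. The anchoring weights are assumed nonincreasing. Our results are as follows.

1. In the convergence theorems of [9], Lipschitz continuity cannot be replaced by any weaker modulus of continuity, even for strongly monotone operators on $\mathbb R^2$. Without the anchor, the method converges on the same examples.
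2. For monotone problems in Hilbert space, an explicit condition $(R_1)$ on $\{p_n\}$ is necessary and sufficient for strong convergence under every modulus.
3. For continuous pseudomonotone problems in finite dimension, a stronger condition $(R_2)$ is sufficient. It is also necessary when $1/\alpha_{n+1}-1/\alpha_n$ is bounded.

Summable increments, placed inside the minimum that defines the step, were used for Lipschitz operators in [17]. Bounding the loss of Fejér monotonicity by the decrease of the step size also appears in [13]. We use Bruck's ergodic argument [18], and our examples are built along the trajectory, like the resisting oracles of [19].

Section 2 collects the assumptions and tools. Section 3 states the algorithm and proves convergence. Section 4 contains the counterexamples.

## 2 Preliminaries

**Definition 2.1** The bifunction $f$ is

(i) *monotone* on $C$ if $f(x,y)+f(y,x)\le0$ for all $x,y\in C$;

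(ii) *pseudomonotone* on $C$ if $f(x,y)\ge0$ implies $f(y,x)\le0$ for all $x,y\in C$.

**Definition 2.2** A *modulus* is a concave nondecreasing function $\omega:[0,\infty)\to[0,\infty)$ with $\omega(0)=\omega(0+)=0$. In particular, $\omega(t)\le\omega(1)(1+t)$.

We use the following conditions.

$(A1)$ $f$ is pseudomonotone on $C$, and $f(x,x)=0$ on $C$.

$(A2')$ For some modulus $\omega$ and all $x,y,z\in H$,
$$f(x,z)-f(x,y)-f(y,z)\le d\,\omega(d),\qquad d=\|x-y\|+\|y-z\|.$$

$(A3)$ Each $f(x,\cdot)$ is convex and subdifferentiable on $H$.

$(A4)$ $f$ is jointly sequentially weakly continuous on $H\times C$.

**Remark 2.1** For linear $\omega$, $(A2')$ is the Lipschitz-type condition, and these are the assumptions of [9]. If $f(x,y)=\langle Ax,y-x\rangle$, the left side of $(A2')$ equals $\langle Ax-Ay,z-y\rangle$. Thus $(A2')$ holds for every uniformly continuous $A$.

**Lemma 2.1** [20] *Let $K$ be nonempty, closed and convex, let $g:H\to\mathbb R$ be convex and lower semicontinuous, and let $\lambda>0$. If $y$ minimizes $\lambda g+\frac12\|\cdot-x\|^2$ on $K$, then*
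$$\lambda(g(v)-g(y))\ge\langle x-y,v-y\rangle,\quad\forall v\in K.$$

**Lemma 2.2** *Under $(A1)$, $(A2')$ and $(A3)$,*
$$EP(f)=\{y\in C:f(v,y)\le0\ \ \forall v\in C\}.$$
*In particular, $EP(f)$ is closed and convex.*

*Proof* The inclusion $\subseteq$ is pseudomonotonicity. Let $y$ belong to the right side, let $v\in C$, and put $v_t=y+t(v-y)$ for $0<t\le\frac12$. Convexity and $(A2')$ give
$$0\le f(v_t,y)+f(v_t,v_{2t})\le2f(v_t,y)+f(y,v_{2t})+o(t)\le2tf(y,v)+o(t).$$
Hence $f(y,v)\ge0$. □

**Lemma 2.3** *Let $Z\subset\mathbb R^2$, and let $F:Z\to\mathbb R^2$ satisfy $\langle Fx-Fy,x-y\rangle\ge\frac1{10}\|Fx-Fy\|^2$ on $Z$. Then $F$ has a monotone $10$-Lipschitz extension to $\mathbb R^2$.*

*Proof* The inequality is equivalent to nonexpansiveness of $I-\frac15F$. By Kirszbraun's theorem [21], this map has a nonexpansive extension to $\mathbb R^2$. □

## 3 Algorithm and its convergence

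Throughout, $\{\alpha_n\}\subset(0,1)$ is nonincreasing, $\alpha_n\to0$ and $\sum\alpha_n=\infty$. Also, $p_n\ge0$ and $\sum p_n<\infty$.

**Algorithm 3.1**

(Step 0) Fix $x_0\in H$, $\lambda_0>0$ and $\mu\in(0,1)$.

(Step 1) Compute
$$y_n=\operatorname{argmin}\{\lambda_nf(x_n,y)+\tfrac12\|x_n-y\|^2:y\in C\}.$$

(Step 2) Take $w_n\in\partial_2f(x_n,y_n)$ such that $T_n=\{v:\langle x_n-\lambda_nw_n-y_n,v-y_n\rangle\le0\}$ contains $C$. Compute
$$z_n=\operatorname{argmin}\{\lambda_nf(y_n,y)+\tfrac12\|x_n-y\|^2:y\in T_n\}.$$

(Step 3) Put $a_n=\|x_n-y_n\|$, $b_n=\|z_n-y_n\|$ and $\Delta_n=f(x_n,z_n)-f(x_n,y_n)-f(y_n,z_n)$. Let
$$\hat\lambda_n=\begin{cases}\min\left\{\lambda_n,\dfrac{\mu(a_n^2+b_n^2)}{2\Delta_n}\right\},&\Delta_n>0,\\ \lambda_n,&\text{otherwise.}\end{cases}$$
Set $x_{n+1}=\alpha_nx_0+(1-\alpha_n)z_n$ and $\lambda_{n+1}=\hat\lambda_n+p_n$, and repeat from Step 1.

**Remark 3.1** The vector $w_n$ exists by the optimality condition for $y_n$ [9, Remark 3.2]. For $p_n\equiv0$ we obtain [9, Algorithm 3.2] without its stopping test $x_n=y_n$. That test is never met in our counterexamples.

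For a sequence $\{c_n\}$ and an integer interval $I=[k,m)$, write $c(I)=c[k,m)=\sum_{k\le n<m}c_n$. For $\nu\in\{1,2\}$ we introduce a recovery condition.

$(R_\nu)$ For all $\delta,B>0$ there is $k_0$ such that
$$k_0\le k<m,\quad\alpha[k,m)\ge\delta\quad\Longrightarrow\quad p[k,m)^\nu>B\alpha_m.$$

We call $\{\alpha_n\}$ *regular* if $\Gamma=\sup_n(1/\alpha_{n+1}-1/\alpha_n)<\infty$. In that case $\alpha_n/\alpha_{n+1}\le1+\Gamma\alpha_n$, so
$$\alpha_k\le e^{\Gamma\alpha[k,m)}\alpha_m.\tag{2}$$

**Remark 3.2** If $p_n/\alpha_n^{1+1/\nu}\to\infty$, then $(R_\nu)$ holds, because $\sum_{k\le n<m}\alpha_n^{1+1/\nu}\ge\alpha[k,m)\,\alpha_m^{1/\nu}$. If $\{\alpha_n\}$ is regular and $p_n=O(\alpha_n^{1+1/\nu})$, then $(R_\nu)$ fails: apply (2) to intervals with $1\le\alpha[k,m)\le2$.

In the next three lemmas, $(A1)$, $(A2')$ and $(A3)$ hold, $EP(f)\neq\emptyset$, and $f$ either is monotone on $C$ or satisfies $(A4)$. Put
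$$x^*=P_{EP(f)}(x_0),\qquad\psi_n=\langle x_0-x^*,y_n-x^*\rangle,\qquad\bar\lambda=\lambda_0+\sum p_n.$$
Recall that $\langle x_0-x^*,u-x^*\rangle\le0$ for $u\in EP(f)$.

We call $n$ a *cut* if $\hat\lambda_n<\lambda_n$. Since $0<\lambda_n\le\bar\lambda$ and $\sum(\lambda_n-\hat\lambda_n)\le\bar\lambda$, the sequence $\{\lambda_n\}$ converges.

**Lemma 3.1** *The sequences $\{x_n\},\{y_n\},\{z_n\}$ are bounded. There are $e_n\ge0$ with $\sum e_n<\infty$ such that, for all $v\in C$,*
$$\|z_n-v\|^2\le\|x_n-v\|^2+2\lambda_nf(y_n,v)-(1-\mu)(a_n^2+b_n^2)+e_n.\tag{3}$$
*If $\lambda_n\to0$, there are infinitely many cuts, and $a_n/\lambda_n\to0$ along them.*

*Proof* As in [9], Lemma 2.1 and the definition of $T_n$ give
$$\lambda_n(f(y_n,v)-f(y_n,z_n))\ge\langle x_n-z_n,v-z_n\rangle,$$
$$\lambda_n(f(x_n,z_n)-f(x_n,y_n))\ge\langle x_n-y_n,z_n-y_n\rangle.$$
Add these and use $2\hat\lambda_n\Delta_n\le\mu(a_n^2+b_n^2)$. This gives (3) with $e_n=2(\lambda_n-\hat\lambda_n)\Delta_n\ge0$, which vanishes except at cuts. Note that $f(y_n,x^*)\le0$.

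*Case 1* Suppose $\lim\lambda_n>0$. Then $\lambda_n/\hat\lambda_n\to1$, so eventually $e_n\le\frac{1-\mu}2(a_n^2+b_n^2)$. By (3), for large $n$,
$$\|x_{n+1}-x^*\|\le\max\{\|x_0-x^*\|,\|x_n-x^*\|\}.$$
Hence $x_n$ is bounded, and by (3) so are $a_n$ and $b_n$. By $(A2')$, $\Delta_n$ is bounded above, so $\sum e_n<\infty$.

*Case 2* Suppose $\lambda_n\to0$. There must be infinitely many cuts. At a cut, $d_n=a_n+b_n$ satisfies $\mu d_n^2/2<2\lambda_nd_n\omega(d_n)$. Therefore
$$d_n<\frac{4\lambda_n}\mu\,\omega(d_n)\le\frac{4\lambda_n}\mu\,\omega(1)(1+d_n).$$
Along the cuts we get $d_n\to0$, and then $d_n/\lambda_n\to0$. In particular, $\sum e_n<\infty$. Boundedness follows from
$$\|x_{n+1}-x^*\|^2\le\max\{\|x_0-x^*\|^2,\|x_n-x^*\|^2+e_n\}$$
and (3). □

Since $\|x_{n+1}-v\|^2\le\alpha_n\|x_0-v\|^2+\|z_n-v\|^2$, summing (3) over $I=[k,m)$ yields
$$\|x_m-v\|^2+(1-\mu)\sum_Ia_n^2\le\|x_k-v\|^2+2\sum_I\lambda_nf(y_n,v)+\alpha(I)\|x_0-v\|^2+e(I).\tag{4}$$

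**Lemma 3.2** *Suppose that $a_n/\lambda_n\to0$ along a subsequence. Along it, $f(y_n,v)\ge-o(1)$ uniformly for $v$ in bounded subsets of $C$, all weak cluster points of $\{y_n\}$ lie in $EP(f)$, and $\limsup\psi_n\le0$.*

*Proof* We have $a_n\to0$. If $a_n=0$, then $f(y_n,v)\ge0$ by Lemma 2.1. If $0<a_n\le1$, put $v'=y_n+a_n(v-y_n)$ and $r=\|v-y_n\|$. Convexity, $(A2')$ and Lemma 2.1 give
$$a_nf(y_n,v)\ge f(y_n,v')\ge-\frac{a_n^2r}{\lambda_n}-a_n(1+r)\,\omega(a_n(1+r)).$$
This proves the first assertion. Under $(A4)$, the second follows by passing to the limit. If $f$ is monotone, then $\limsup f(v,y_n)\le0$, and we use weak lower semicontinuity of $f(v,\cdot)$ and Lemma 2.2. The third assertion follows from the second. □

**Lemma 3.3** *For $\varepsilon>0$ put $\phi_n=2\alpha_n(\psi_n-\varepsilon)-ca_n^2$, where $c=(1-\alpha_0)(1-\mu)$.*

(i) *There is $B=B(\varepsilon)$ such that $\phi_n\le0$ for all large $n$ with $\lambda_n^2\ge B\alpha_n$.*

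(ii) *If $\limsup_{k\to\infty}\sup_{m>k}\phi[k,m)\le0$ for every $\varepsilon>0$, then $x_n\to x^*$.*

*In particular, $x_n\to x^*$ whenever $\lim\lambda_n>0$.*

*Proof* (i) By Lemma 3.2, there is $\eta>0$ such that $a_n\ge\eta\lambda_n$ for all large $n$ with $\psi_n>\varepsilon$. Any $B>2\sup|\psi_n|/(c\eta^2)$ will do.

(ii) Let $D_n=\|x_n-x^*\|^2$. We have
$$D_{n+1}\le(1-\alpha_n)\|z_n-x^*\|^2+2\alpha_n\langle x_0-x^*,x_{n+1}-x^*\rangle$$
and $\|x_{n+1}-y_n\|\le b_n+O(\alpha_n)$. Use (3) and the bound $2\alpha_n\|x_0-x^*\|b_n\le cb_n^2+O(\alpha_n^2)$. For large $n$ we obtain
$$D_{n+1}\le D_n+\alpha_n(3\varepsilon-D_n)+\phi_n+e_n.$$
Since $\sum\alpha_n=\infty$, it follows that $D_k\le4\varepsilon$ infinitely often. Given a large $m$, sum from the last such $k<m$:
$$D_m\le4\varepsilon+3\varepsilon\alpha_k+\phi[k,m)+e[k,m).$$
Thus $\limsup D_m\le4\varepsilon$. □

**Theorem 3.1** *Let $f$ be monotone on $C$ and satisfy $(A1)$, $(A2')$ and $(A3)$, with $EP(f)\ne\emptyset$. If $(R_1)$ holds, then Algorithm 3.1 converges strongly to $P_{EP(f)}(x_0)$.*

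*Proof* By Lemma 3.3, we may assume $\lambda_n\to0$. Fix $\varepsilon>0$. An *epoch* is an interval $(k,k']$ between consecutive cuts. On an epoch $\lambda_n$ is nondecreasing, and $\lambda_n\ge p[j,n)$ whenever $j\le n$ both belong to it.

*Claim 1. There is $\Theta>0$ such that $\sum_I\lambda_n(\psi_n-\varepsilon)\le0$ for every interval $I$ with $\lambda(I)\ge\Theta(1+\alpha(I))$.*

Otherwise there are intervals with $\lambda(I)/(1+\alpha(I))\to\infty$ whose means $\bar y_I=\sum_I\lambda_ny_n/\lambda(I)$ satisfy $\langle x_0-x^*,\bar y_I-x^*\rangle>\varepsilon$. By (4), monotonicity and convexity, $\limsup f(v,\bar y_I)\le0$ for each $v\in C$. By Lemma 2.2, a weak cluster point of these means lies in $EP(f)$, a contradiction.

Call the intervals of Claim 1 *long*, and all others *short*.

*Claim 2. For short intervals $I=[k,m)$ contained in an epoch, $\alpha(I)\to0$ uniformly as $k\to\infty$.*

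Fix $\delta>0$, and suppose that $\alpha(I)\ge3\delta$ with $k$ large. Apply $(R_1)$ with $B=\Theta(3+1/\delta)$. Then $\lambda_n\ge B\alpha_n$ on $I$, except on an initial part where the $\alpha_n$ sum to at most $2\delta$. Hence $\lambda(I)\ge B\alpha(I)/3\ge\Theta(1+\alpha(I))$, so $I$ is long.

*Claim 3. On a short initial segment of a sufficiently late epoch, $\psi_n\le\varepsilon$.*

Let the segment $I$ follow the cut $k$. By Claim 2, $\alpha(I)=o(1)$ and $\lambda(I)\le2\Theta$. Lemmas 3.1 and 3.2 give $a_k=o(1)$, $\psi_k\le o(1)$, and, uniformly in $n$,
$$f(y_n,y_k)\le-f(y_k,y_n)\le o(1).$$
Apply (4), starting at $k$, with $v=y_k$. It shows that $\|x_n-y_k\|$ and $a_n$ are $o(1)$ uniformly on $I$. Therefore $\psi_n\le o(1)$ on $I$.

Now let $I$ be any interval contained in an epoch. As $\alpha_n/\lambda_n$ is nonincreasing on $I$, the sets $I_t=\{n\in I:\alpha_n/\lambda_n>t\}$ are initial segments of $I$. Let $J$ be the largest short initial segment of $I$, possibly empty. By Claim 1,
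$$\sum_I\alpha_n(\psi_n-\varepsilon)=\int_0^\infty\sum_{I_t}\lambda_n(\psi_n-\varepsilon)\,dt\le\sum_J\alpha_n(\psi_n-\varepsilon)^+.$$
The last sum is $o(1)$ by Claim 2. It vanishes if $I$ starts a late epoch, by Claim 3. Every late interval splits into pieces contained in epochs, and all pieces but the first start an epoch. So Lemma 3.3(ii) applies. □

**Theorem 3.2** *Let $\dim H<\infty$, and let $f$ satisfy $(A1)$, $(A2')$, $(A3)$ and $(A4)$, with $EP(f)\ne\emptyset$. If $(R_2)$ holds, then Algorithm 3.1 converges to $P_{EP(f)}(x_0)$.*

*Proof* Again assume $\lambda_n\to0$ and fix $\varepsilon>0$. Put $u_k=P_{EP(f)}(x_k)$. By Lemmas 3.1 and 3.2 and compactness, $\|x_k-u_k\|\to0$ along the cuts.

Let $k$ be the last cut before a large index $n$, and apply (4) with $v=u_k$. For a constant $K$ independent of $\delta$, we get
$$\|y_n-u_k\|\le K\sqrt\delta+o(1)\quad\text{if }\alpha[k,n)<\delta.$$
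Fix $\delta$ so small that this implies $\psi_n\le\varepsilon$ for large $n$. If instead $\alpha[k,n)\ge\delta$, then $(R_2)$ gives $\lambda_n^2\ge p[k,n)^2>B(\varepsilon)\alpha_n$. In both cases $\phi_n\le0$, and Lemma 3.3 completes the proof. □

**Remark 3.3** Lemmas 3.1 and 3.2 remain valid for $\alpha_n\equiv0$. In that case (3) shows that $\|x_n-u\|$ converges for every $u\in EP(f)$, and that $a_n\to0$. Whether or not $\lambda_n\to0$, some subsequence has $a_n/\lambda_n\to0$. Hence, in finite dimension, the method without the anchor converges to a solution, even for $p_n\equiv0$. The failures below are therefore caused by the anchor.

## 4 Counterexamples

In this section $H=\mathbb R^2$ and $f(x,y)=\langle Ax,y-x\rangle$. Thus
$$y_n=P_C(x_n-\lambda_nAx_n),\qquad z_n=P_{T_n}(x_n-\lambda_nAy_n).$$
We call $x_0,y_0,x_1,y_1,\dots$ the *query points*.

If $A$ is $L$-Lipschitz, then $\hat\lambda_n\ge\min\{\lambda_n,\mu/L\}$. So for monotone Lipschitz $A$ with a solution, Lemma 3.3 gives convergence.

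If $y_n\in\operatorname{int}C$, then $T_n=H$ and $\lambda_n\Delta_n=b_n^2$. Consequently
$$\hat\lambda_n=\lambda_n\min\left\{1,\frac\mu2\left(1+\frac{a_n^2}{b_n^2}\right)\right\}\ge\frac\mu2\lambda_n,\tag{5}$$
where the minimum is $1$ if $b_n=0$.

Suppose that $(R_\nu)$ fails. Then there are $\delta\in(0,\frac1{16}]$, $B>0$ and arbitrarily late intervals $[k,m)$, called *windows*, with
$$\delta\le\alpha[k,m)\le2\delta,\qquad p[k,m)^\nu\le B\alpha_m.\tag{6}$$
The upper bound $2\delta$ is obtained by decreasing $m$, which preserves the second inequality.

### Problem 1: a strongly monotone operator

The idea is to let a transversal component grow, unnoticed by the step size rule, and then use it to throw the iterate almost exactly onto the solution. There the step size collapses, and the anchor pulls the iterate away.

**Theorem 4.1** *Let $\omega$ be a modulus with $\omega(t)/t\to\infty$ as $t\to0$, and suppose that $(R_1)$ fails. Let $C=\{(\xi,\eta):\xi\ge0\}$ and $x_0=(1,0)$. For all $\lambda_0$ and $\mu$ there is a strongly monotone $A:\mathbb R^2\to\mathbb R^2$ with $A0=0$ and*
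$$\|Ax-Ay\|\le\omega(\|x-y\|)\quad\text{whenever }\|x-y\|\le1,$$
*for which Algorithm 3.1 gives $\liminf\|x_n\|=0<\limsup\|x_n\|$.*

*Proof* Replacing $(A,\lambda_0,p_n)$ by $(cA,\lambda_0/c,p_n/c)$ does not change the iterates. Also, $t\le\omega(t)/\omega(1)$ on $[0,1]$. We may therefore assume
$$\bar\lambda\le\min\{10^{-3},\sqrt\mu/2\},$$
and it suffices to construct $A$ so that $A-I$ has modulus $\omega$. Fix $r_0\in(0,\delta/2)$ with
$$r_0+(16+B)(r_0+\omega(r_0))\le\tfrac12.$$

Write $x_n=(\xi_n,\eta_n)$. For $A=I$ we have $\eta_n=0$, $0<\xi_n<1$ for $n\ge1$, and $\xi_n\to0$. Fix $\bar\xi\in(\frac12,1)$ larger than all these $\xi_n$, $n\ge1$.

*The class of operators.* Starting from $I$, we make a sequence of changes within the class
$$A(\xi,\eta)=(g(\xi),h(\eta))+Q(\xi,\eta),$$
where:

- $g$ and $h$ are piecewise linear, with slopes at least $\frac12$;
- $g(\xi)=\xi$ near $0$ and for $\xi\ge\frac18$;
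- $h(\eta)=M_0\eta$ near $0$, for some $M_0\ge1$;
- $Q$ is Lipschitz and vanishes on a strip $\Sigma=[0,\bar\xi]\times[-\sigma,\sigma]$ with $\sigma>0$.

A change $E$ is called *$\varepsilon$-small* if $E0=0$, if $E$ has modulus $\varepsilon\omega$, and if, when it is added to $Q$, it also satisfies $\langle Ex-Ey,x-y\rangle\ge-\varepsilon\|x-y\|^2$. The $i$-th change, $i\ge1$, will be $2^{-i-2}$-small. Then the operators converge pointwise. All of them, and their limit, are $\frac14$-strongly monotone and differ from $I$ by a map of modulus $\omega$. In particular, $g(\xi)\le\xi+\omega(\xi)$ for $\xi\ge0$.

Since $\omega(t)/t\to\infty$, we have the following fact.

(∗) *For fixed $L$ and $\varepsilon$, an $L$-Lipschitz map with sufficiently small supremum norm has modulus $\varepsilon\omega$.*

For a separated operator $(g(\xi),M\eta)$ and $\xi_n>0$, put $\xi_n'=(\xi_n-\lambda_ng(\xi_n))^+$. Then
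$$y_n=(\xi_n',(1-\lambda_nM)\eta_n),\qquad z_n=\big(\xi_n-\lambda_ng(\xi_n'),\,(1-\lambda_nM+\lambda_n^2M^2)\eta_n\big).\tag{7}$$
Indeed, the first coordinate of the displayed $z_n$ lies in $[0,\xi_n]$, so the projection onto $T_n$ is inactive. Hence $\alpha_n\le\xi_{n+1}\le\alpha_n+\xi_n$.

We proceed in stages. Each stage except the first starts with an operator and a window $[k,m)$ such that

(H) $x_k=0$; the point $y_{k-1}$ lies in $\operatorname{int}C\setminus\Sigma$ and differs from all earlier query points; and $\kappa:=\mu/(16\alpha_m)\ge\max\{\operatorname{Lip}g,\,2/(\mu\lambda_{k-1})\}$.

*(a) Collapse of the step size.* Take $\zeta\in(0,\frac18)$ small. Replace $g$ on $[\zeta/2,2\kappa\zeta]$ by the function with one interior breakpoint, the same endpoint values, and $g(\zeta)=\kappa\zeta$. The new slopes are $2\kappa-1$ and $\kappa/(2\kappa-1)$. For small $\zeta$ the change is small by (∗), and it affects no query point before $x_k$.

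Let $\beta$ be a bounded Lipschitz function with $\beta(y_{k-1})=1$ that vanishes on $\Sigma$ and at the earlier query points. For $t\ge0$, add to $Q$ the map
$$-\frac{\beta(\cdot)}{(1-\alpha_{k-1})\lambda_{k-1}}\,(\zeta,t).$$
This change is small when $\zeta$ and $t$ are small, and it gives $x_k=(\zeta,t)$. By (5) and (H), $\lambda_k\kappa\ge1$.

Call the run with $t=0$ the *reference run*. In it, $y_k=0$, $z_k=x_k$ and $\Delta_k=\kappa\zeta^2$. Thus $\hat\lambda_k=\mu/\kappa=16\alpha_m$. While the run stays in $\Sigma$, it stays on the axis. Since $\operatorname{Lip}g\le2\kappa$, we then have
$$8\alpha_m\le\lambda_n\le16\alpha_m+p[k,n),\quad n>k.\tag{8}$$

The run does stay in $\Sigma$. For $k\le n\le m$ we have $\xi_n\le\zeta+2\delta\le\frac14$. For $n\ge m$ and $\xi_n\ge\frac14$, (7) and (8) give $\xi_{n+1}\le\xi_n+\alpha_n-\lambda_n/8\le\xi_n$. So $\xi_n\le\frac12$ for all $n\ge k$.

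If $k<n<m$ and $\xi_n\le r_0$, then (6)–(8) give
$$\xi_{n+1}\ge\xi_n+\alpha_n\big(1-\xi_n-(16+B)g(\xi_n)\big)\ge\xi_n+\alpha_n/2.$$
Since $\xi_{k+1}\ge\alpha_k$ and $\delta/2>r_0$, we conclude that
$$\xi_n>r_0\quad\text{for some }n\in(k,m].\tag{9}$$

In the first stage, (a) is replaced by the following. Take $k=m=1$, and add $\beta(\cdot)(0,t)$ to $I$, where $\beta$ is bounded and Lipschitz, $\beta(x_0)=1$, and $\beta=0$ for $\xi\le\bar\xi$. The reference run is the run of $I$, and (9) is not required.

*(b) Growth of the second coordinate.* The reference run belongs to a monotone Lipschitz operator. Hence it tends to $0$, and $\lambda_*=\inf\lambda_n>0$. Choose $r\in(0,\frac12)$ such that $g$ is the identity on $[0,r]$, and put
$$\ell=\frac{\lambda_*}2\Big(\frac\mu2\Big)^3,\qquad R=\frac3\ell,\qquad M=\frac3{(1-\alpha_0)\ell^2}\ge R.$$
Fix $n_1>m$ such that $\xi_{n_1}<r$ in the reference run and $\alpha_{n_1}\le\ell r/2$.

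Define the *model run* with parameter $t$ by using the operator $(g(\xi),M\eta)$ from $x_k$ on. In the first stage we use it from $y_0$ on; this gives $y_0=(1-\lambda_0,-\lambda_0t)$ and $\eta_1=(1-\alpha_0)\lambda_0^2Mt\ge3t$.

By (7), and since $a_n>0$, every model iterate and step size is continuous in $t$. For $t=0$ we recover the reference run. Choose $t_0>0$ such that, for $0\le t\le t_0$:

- the change involving $t$ is small;
- (9), where required, and the inequality $\xi_{n_1}<r$ persist;
- $\lambda_n\ge\lambda_*/2$ and $\xi_n<\bar\xi$ for $k\le n\le n_1$.

Whenever $\lambda_n\ge\ell$, (7) gives
$$\eta_{n+1}\ge\tfrac34(1-\alpha_0)\ell^2M^2\eta_n\ge2M\eta_n.\tag{10}$$

Put $\tau_n=\eta_n/\xi_n$. We claim that if $\tau_j\le R$ for $n_1\le j<n$, then $\lambda_n\ge\ell$ and $\xi_n\le r$. Argue by induction. For each such $j$,
$$\xi_{j+1}\le\alpha_j+(1-\ell/2)\xi_j\le r.\tag{11}$$
Since $\xi_j\ge\alpha_{j-1}\ge\alpha_j$, we also have $\xi_{j+1}\le2\xi_j$, and so $\tau_{j+1}\ge M\tau_j$. Moreover,
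$$a_j^2\ge\lambda_j^2\xi_j^2,\qquad b_j^2=\lambda_j^4(\xi_j^2+M^4\eta_j^2).$$
By (5) and $\bar\lambda^2\le\mu/4$, the index $j$ is not a cut if $\tau_j\le M^{-2}$. At most three indices satisfy $M^{-2}<\tau_j\le R$. Hence $\lambda_n\ge(\mu/2)^3\lambda_{n_1}\ge\ell$, proving the claim.

For $t=t_0$, it follows that some $\tau_n$ with $n\ge n_1$ exceeds $R$. For $t=0$, all $\tau_n$ vanish. Thus for every large $N$ there is $t\in(0,t_0]$ with $\max_{n_1\le n\le N}\tau_n=R$. By the growth just proved, $\tau_N=R$.

Put $W=\eta_N=R\xi_N$. By (11), $W\to0$ as $N\to\infty$. By (7) and (10), all model query points before $x_N$ have second coordinate in $[-W,W/M]$. We take $N+1$ to be the left end of a very late window. Note that $\ell$, $R$ and $M$ do not depend on $N$.

*(c) Return to the solution.* Let $\Lambda\ge2M$ be a constant, fixed below independently of $N$. Redefine $h$ on $[-\Lambda W,\Lambda W]$ as follows. It equals $M\eta$ on $[-W,W/M]$, has slope $1$ on $[W/M,W]$, and is affine on the two remaining intervals. Its slopes are at least $\frac12$ and are bounded independently of $W$.

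For large $N$, this change is small by (∗), and it affects no query point preceding the model run. The model run up to $x_N$ lies in $\Sigma$, so it is now the actual run. Also, $0\le h\le2W$ on $[0,W]$.

With $A$ denoting the current operator, put
$$q_1=x_N/W=(1/R,1),\qquad q_2=(1,\tfrac12),\qquad\theta=\frac{\alpha_N}{(1-\alpha_N)W}\le\frac2R,$$
$$v_1=q_1-q_2-\frac{\lambda_N}WA(Wq_1),\qquad v_2=q_1+(\theta,0)-\frac{\lambda_N}WA(Wq_2).$$
For small $W$, we have $A=(\xi,h(\eta))$ at $Wq_1$ and $Wq_2$. Hence $q_1,v_1,v_2$ lie within $3\bar\lambda$ of $(0,1)$, $(-1,\frac12)$, $(0,1)$, respectively. The first coordinate of $v_2$ is $1/R+\theta-\lambda_N\le0$.

Let $\mathcal D=\{\xi\ge0,\ \eta\le\frac14\}$. Both $v_i$ have nonpositive first coordinate and positive second coordinate. Therefore, for $x\in\mathcal D$,
$$\langle v_i,q_i-x\rangle\ge\langle v_i,q_i-(0,\tfrac14)\rangle\ge\tfrac15\ge\tfrac1{10}\|v_i\|^2.$$
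Similarly,
$$\langle v_1-v_2,q_1-q_2\rangle\ge\tfrac15\ge\tfrac1{10}\|v_1-v_2\|^2.$$
By Lemma 2.3, there is a monotone $10$-Lipschitz map $F$ with $F=0$ on $\mathcal D$ and $Fq_i=v_i$.

Let $\varepsilon$ be the tolerance for the next change. Choose a Lipschitz $\chi:[0,\infty)\to[0,1]$ that equals $1$ on $[0,2]$, vanishes beyond $\Lambda$, and satisfies $|s\chi'(s)|\le\varepsilon\ell/10$. A logarithmic cutoff does this for large $\Lambda$, and we now fix $\Lambda$. Add to $Q$ the map
$$E(x)=\lambda_N^{-1}W\chi(\|x\|/W)F(x/W).$$
Since $\|Fx\|\le10\|x\|$, the symmetric part of $DE$ is at least $-\varepsilon I$ almost everywhere. Also, $\operatorname{Lip}E\le10/\ell+\varepsilon$ and $\sup\|E\|\le10\Lambda W/\ell$. By (∗), $E$ is $\varepsilon$-small for large $N$.

The map $E$ vanishes at all query points before $x_N$. Indeed, those of the model run lie in $W\mathcal D$, and the older ones are either $0$ or outside the support of $E$. It also vanishes on the new strip $[0,\bar\xi]\times[-W/M,W/M]$. By construction,
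$$y_N=Wq_2,\qquad z_N=(-\theta W,0),\qquad x_{N+1}=0.$$
The point $y_N$ is new and lies outside the new strip. Since $\lambda_N\ge\ell$ and $g$ does not depend on $N$, (H) holds for the window starting at $N+1$, provided it is late enough. This completes the stage.

The value at each query point is eventually left unchanged, so the limit operator generates the constructed run. Choosing $\zeta\to0$ along the stages gives $\liminf\|x_n\|=0$, and (9) gives $\limsup\|x_n\|\ge r_0$. □

### Problem 2: a pseudomonotone rotation

Here the operator is a rotation with nonuniform speed. When the steps are small, the anchor pushes the iterate outwards on average.

**Theorem 4.2** *Suppose that $\{\alpha_n\}$ is regular and $(R_2)$ fails. Let $C=\mathbb R^2$ and $x_0=(1,0)$. For all $\lambda_0$ and $\mu$ there is a uniformly continuous pseudomonotone $A$, whose only zero is $0$, for which Algorithm 3.1 gives $\liminf\|x_n\|=0<\limsup\|x_n\|$.*

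*Proof* Identify $\mathbb R^2$ with $\mathbb C$, and write $x=|x|e^{i\theta}$. We take $A0=0$ and $Ax=i\rho(x)x$ with $0<\rho\le2$. Such an operator is pseudomonotone, being a positive multiple of a monotone one. With $s=\lambda_n\rho(x_n)$ and $t=\lambda_n\rho(y_n)$,
$$y_n=(1-is)x_n,\qquad z_n=(1-st-it)x_n,\tag{12}$$
$$b_n^2/a_n^2=(1-t/s)^2+t^2,\qquad|z_n|^2=|x_n|^2-a_n^2+b_n^2.\tag{13}$$

Put $\rho_1=(1+\frac12\cos\theta)^{-1}$. Call $\rho$ *admissible* if it is smooth on $\mathbb C\setminus\{0\}$, takes values in $(0,2]$, equals $\rho_1$ outside a compact subset of $\mathbb C\setminus\{0\}$, and satisfies
$$c(r):=\frac{\int_0^{2\pi}\cos\theta\,\rho(re^{i\theta})^{-1}d\theta}{\int_0^{2\pi}\rho(re^{i\theta})^{-1}d\theta}>\frac18\qquad(r>0).$$
For $\rho_1$ we have $c\equiv\frac14$. An admissible $\rho$ is bounded away from zero and gives a Lipschitz operator. It can be lowered to prescribed positive values at finitely many nonzero points, and it remains admissible if sufficiently narrow bumps are used.

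Set
$$B_1=2e^{2\Gamma\delta}+2B,\qquad r_0=\min\Big\{\frac\delta{64},\frac1{16(1+4B_1)}\Big\}.$$

Stage $j\ge1$ starts with an admissible $\rho_j$, its operator $A_j$, and a finite run. We continue the run by choosing the value of $\rho$ at each new query point from an open interval. By (12), we can always choose it so that all query points are distinct and nonzero. Constants in $O(\cdot)$ may depend on $j$.

A step is *passive* if, at both of its query points $q$, the chosen value lies in $((1-\varepsilon)\rho_j(q),\rho_j(q))$, where $\varepsilon=\min\{\lambda_n,2^{-j}/(1+|q|)\}$. At such a step,
$$b_n=O(\lambda_na_n),\qquad z_n=x_n-\lambda_nA_jx_n+O(\lambda_n^2|x_n|).\tag{14}$$
By (5), a passive step with sufficiently small $\lambda_n$ is not a cut.

*(a) Approach.* Suppose that all further steps were passive. By (5) and (14), $\inf\lambda_n>0$, and hence $\hat\lambda_n/\lambda_n\to1$. By (5) again,
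$$\limsup b_n^2/a_n^2\le\mu/(2-\mu)<1.$$
Since $a_n/|x_n|$ is bounded away from zero, (13) gives $\limsup|z_n|/|x_n|<1$. Thus $x_n\to0$.

We follow this run until the start of a late window $[k,m)$. Below, $o(1)$ refers to $k\to\infty$ with $j$ fixed. In particular, $x_k=o(1)$ and $\lambda_k>\sqrt{\alpha_k}$.

*(b) Reduction of the step size.* Put $r=2^{-j}r_0$. From $k$ until the first index $l$ with $|x_l|\ge r$, choose $s$ and $t$ so small that $|y_n|<r$, $|z_n-x_n|\le\alpha_n^2$, and the chosen values are below $\rho_j$. We select their ratio as follows, using (5) and (13).

- If $\lambda_n>\sqrt{\alpha_k}$, take $t/s\in(2,3)$. Then $\frac\mu2\lambda_n\le\hat\lambda_n\le\mu\lambda_n$.
- Otherwise take $t/s$ so close to $1$ that there is no cut.

In this phase, $1-x_n=e^{-\alpha[k,n)}+o(1)$. Hence $l<m$, $|x_l|=r+o(1)$ and $r/2\le\alpha[k,l)\le2r$. By induction,
$$\tfrac\mu2\sqrt{\alpha_k}\le\lambda_n\le\max\{\mu^{n-k}\bar\lambda,\sqrt{\alpha_k}\}+p[k,n),\quad k\le n\le l.$$
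Since $l-k\ge r/(2\alpha_k)$, we obtain $\lambda_l\le\sqrt{\alpha_k}+p[k,l)$ for large $k$.

*(c) Escape.* Take passive steps on $[l,m)$. Here $\lambda_n\le\sqrt{\alpha_k}+p[k,m)=o(1)$, so there are no cuts. By (2) and (6), $\lambda_n^2\le B_1\alpha_n$. The ratio $\gamma_n=\alpha_n/\lambda_n$ is nonincreasing, and $\gamma_l\le2\sqrt{\alpha_k}/\mu=o(1)$.

Let $m'$ be the first index in $(l,m]$ with $|x_{m'}|\notin[r/2,r_0]$, or $m'=m$ if there is none. Let $\theta_n$ be the argument of $x_n$. For $l\le n<m'$, take the component of $x_{n+1}$ along $x_n$. Since $st\le4B_1\alpha_n$, (12) gives
$$|x_{n+1}|\ge\alpha_n\cos\theta_n+(1-\alpha_n)(1-st)|x_n|\ge|x_n|+\alpha_n\big(\cos\theta_n-\tfrac1{16}\big).\tag{15}$$

Let $c$ be the function associated with $\rho_j$. By its definition, there is a smooth function $G$ on $\mathbb C\setminus\{0\}$ with $\rho_j\,\partial_\theta G=\cos\theta-c(|x|)$. By (14), $x_{n+1}=x_n-\lambda_nA_jx_n+O(\alpha_n)$. Taylor's formula therefore gives
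$$G(x_n)-G(x_{n+1})=\lambda_n\big(\cos\theta_n-c(|x_n|)\big)+O(\alpha_n).$$
Multiply by $\gamma_n$ and sum by parts. This yields
$$\sum_{l\le n<m'}\alpha_n\big(\cos\theta_n-c(|x_n|)\big)=O(\gamma_l)=o(1).$$
Together with (15) and $c>\frac18$, we obtain
$$|x_{m'}|\ge r+\tfrac1{16}\alpha[l,m')-o(1).$$
So the run does not leave the annulus through its inner boundary. If $m'=m$, then $\alpha[l,m)\ge\delta/2$, and the right side exceeds $r_0$. In all cases $|x_{m'}|>r_0$.

To end the stage, multiply $\rho_j$ by narrow, disjointly supported bump factors in $(0,1]$ that realize the chosen values. Their supports avoid the older query points, and those from (b) lie in $\{|x|<r\}$. We obtain an admissible $\rho_{j+1}$ with $\sup|A_{j+1}-A_j|\le2^{1-j}$ and
$$(1-2^{-j})\rho_j\le\rho_{j+1}\le\rho_j\quad\text{on }\{|x|\ge2^{-j}r_0\}.$$
Thus $\rho=\lim\rho_j$ is positive. The operator $A$ is a uniform limit of Lipschitz maps, so it is uniformly continuous. It generates the constructed run, in which stage $j$ visits both $\{|x|<2^{-j}r_0\}$ and $\{|x|>r_0\}$. □

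Both examples satisfy $(A1)$, $(A2')$, $(A3)$ and $(A4)$. Combining them with Section 3 gives the following characterization.

**Corollary 4.1** *Fix $\lambda_0$, $\mu$, $\{\alpha_n\}$ and $\{p_n\}$ as in Section 3, and consider solvable problems satisfying $(A1)$, $(A2')$ and $(A3)$.*

(i) *Algorithm 3.1 converges strongly from every starting point, for all such monotone problems in Hilbert spaces, if and only if $(R_1)$ holds.*

(ii) *Let $\{\alpha_n\}$ be regular. Algorithm 3.1 converges from every starting point, for all such finite-dimensional problems satisfying $(A4)$, if and only if $(R_2)$ holds.*

*For $\alpha_n=c/(n+2)$ with $0<c<2$, and $p_n=(n+1)^{-b}$ with $b>1$, these conditions are $b<2$ and $b<\frac32$, respectively.*

**Remark 4.1** Condition $(R_1)$ fails for $p_n\equiv0$. Thus Theorem 4.1 applies to [9, Algorithm 3.2], for example with any Hölder exponent below $1$, or with a modulus equal to $t\log(1/t)$ near $0$. It also applies to [9, Algorithm 3.1] with the identity as the fixed point mapping and constant $\beta_n=\beta$. That method is the former one with weights $(1-\beta)\alpha_n$.

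## 5 Conclusions

The method of [9] does not need to know the Lipschitz-type constants, but with nonincreasing anchoring weights no weaker modulus of continuity can replace them. A summable increment of the step size removes this restriction without a linesearch or any extra evaluation of the bifunction. For regular weights, its critical order is $\alpha_n^2$ in the monotone case and $\alpha_n^{3/2}$ in the finite-dimensional pseudomonotone case.

The counterexamples depend on the parameters and describe the worst case only. Our convergence theorems do not cover pseudomonotone problems in infinite dimension or an additional fixed point constraint.
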